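\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cost}{\mathrm{Cost}}

\title{Truthful optimal design of single-contaminant water exchange networks in Eco-Industrial Parks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The designer of an Eco-Industrial Park (EIP) builds a water exchange network from data that only the enterprises know. We allow the enterprises to misreport these data, and we show that with one contaminant this need not cost any freshwater. In our model, each enterprise owns any number of processes and regeneration units of fixed throughput. Recycling is allowed, pumping and regeneration costs are fixed, and binding contracts specify the fluxes and concentrations exchanged. We construct a polynomial-time design rule, without side payments, that attains the centralized minimum of freshwater and leaves no enterprise worse off than alone. Under this rule, no coalition can lower its total cost by misreporting. All freshwater intakes are determined by one number, the \emph{clearing concentration}. Conversely, these are the intakes of every optimal rule that is immune to coalitions, accepts all reports, and makes each enterprise discharge as much as it draws. With two contaminants, every optimal rule without transfers can be manipulated by a single enterprise. Sharing the bill in proportion to stand-alone consumptions restores immunity to coalitions for any number of contaminants, when streams are counted at their contractual concentrations.
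\end{abstract}

\textbf{Keywords} Eco-industrial park; water networks; Single-Leader-Multi-Follower game; mechanism design without money; pinch analysis

\textbf{Mathematics Subject Classification (2020)} 91B03; 91A65; 90C05; 90C90

\section{Introduction}

Water that is too polluted for one industrial process is often clean enough for another. \emph{Industrial Symbiosis} organizes such exchanges between separate companies \cite{Chertow}, and \emph{Eco-Industrial Parks} (EIPs) place the companies close enough for the exchanges to be practical. A park works only if each company finds it in its interest to take part and to disclose how it uses water.

Several approaches to the design of these networks have been developed. Multi-objective optimization selects a network for the whole park, possibly with equal gains for the companies \cite{Boix}. Game theory has been used to compare integration schemes \cite{Chew} and to share their benefits \cite{Yazdanpanah}. In the Single-Leader-Multi-Follower (SLMF) approach of Ramos et al.\ \cite{Ramos}, a designer collects the data in confidence and minimizes freshwater, while each enterprise minimizes its own cost. The blind-input model \cite{Salas} and the control-input model of Aussel, Cao Van and Salas \cite{ACS} reduce this game to mixed-integer programming, and promise a relative gain to each participant. The control-input model has one process per enterprise and no regeneration, and its authors ask whether these two restrictions can be removed.

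These models take the data as known. However, the designer relies on each enterprise for its loads and concentration limits. An enterprise can claim to need cleaner water than it does, hide a process, or invent one. It can also be paid by a neighbor to do so. An equilibrium computed from the reports says nothing about whether the reports are true. Thus, it is natural to ask how much freshwater must be given up in order to obtain true data.

Experience in other settings suggests that something must be given up. Efficiency, voluntary participation and truthfulness are incompatible in classical exchange economies \cite{Hurwicz} and in unsubsidized bilateral trade \cite{MS}. Hospitals can gain by hiding patients from an efficient kidney exchange \cite{AR}. On rich domains of preferences, rules that are immune to bribes are essentially constant \cite{Schummer}.

In this work, we prove that for one contaminant no freshwater has to be given up. We use a variant of the control-input model with binding contracts, recycling, and fixed pumping and regeneration costs. It allows several processes and regeneration units per enterprise. Let $\hat g_i(t)$ be the freshwater that enterprise $i$ would need if it were offered unlimited water at concentration $t$, and let $Z$ be the centralized minimum of the park. The designer solves the scalar equation
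\[
\sum_i \hat g_i(\tau)=Z,
\]
and blends the effluents so that no enterprise is delivered water cleaner than $\tau$. The concentration $\tau$ clears the exchange as a price would. We show that such a network always exists, and that no coalition can lower its total cost by misreporting (Theorem~\ref{thm:main}). We also show that, among optimal rules without transfers that accept all reports, immunity to coalitions forces the intakes $\hat g_i(\tau)$ (Theorem~\ref{thm:unique}). No symmetry or continuity is assumed. With two contaminants, an optimal rule without transfers cannot be truthful (Proposition~\ref{prop:two}). To our knowledge, these are the first results on optimal water network design in which true reports are dominant strategies.

Our formula for $Z$ is the pinch target of Wang and Smith \cite{WS}, and the blending criterion behind it is a finite form of Strassen's theorem \cite{Strassen}. Rationing by one common parameter goes back to the uniform rule characterized by Sprumont \cite{Sprumont}; see \cite{MN,MPW} for immunity to bribes and \cite{BIMS} for bipartite networks. These rules divide one homogeneous good. The idea of giving an agent nothing beyond what its report can use comes from allocation under Leontief preferences \cite{Nicolo,DRF,LX}. Here an agent both supplies and consumes water of many qualities, and its report is an entire plant. The new steps are to find the parameter, to realize it by an optimal network, and to prove that it is forced.

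Section~\ref{sec:model} presents the model. The rule, its properties and its characterization are developed in Section~\ref{sec:clearing}. Section~\ref{sec:gains} deals with the gains of the enterprises and with several contaminants. Section~\ref{sec:num} revisits the case study of \cite{ACS}, and Section~\ref{sec:concl} gives conclusions and perspectives.

\section{Private-data model for water exchange networks in EIPs}\label{sec:model}

\subsection{Problem statement}

Let $I=\{1,\dots,n\}$ be the set of enterprises. Concentrations belong to $\R_+^q$, ordered componentwise, where $q$ is the number of contaminants. We take $q=1$, except in Section~\ref{subsec:several} and where we say otherwise.

A \emph{unit} is a triple $(T,a,b)$ with $T>0$, $a\ge0$ and $b>0$. It takes a flux $T$ [T/h] at concentration at most $a$ [ppm], and returns the same flux at concentration $b$.
\begin{itemize}
\item If $a<b$, the unit is a \emph{process}, with contaminant load $M=T(b-a)$. An active enterprise of \cite{ACS} is a process with $a=C_{i,\mathrm{in}}$ and $b=C_{i,\mathrm{out}}$.
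\item If $a\geq b$, the unit is a \emph{regeneration unit} of capacity $T$.
\end{itemize}
The \emph{plant} $P_i$ of enterprise $i$ is a finite, possibly empty, list of units. It is known only to enterprise $i$. A \emph{park} is a tuple $P=(P_i)_{i\in I}$.

We write $v\delta_x$ for a stream of flux $v$ and concentration $x$, so that $z\delta_0$ is freshwater. A \emph{bundle} is a finite sum of streams, regarded as a measure. The total flux of a bundle $\mu$ is $|\mu|$, and its load is $\int x\,d\mu$. Given $\mu=\sum_l v_l\delta_{x_l}$ and $\nu=\sum_k w_k\delta_{\xi_k}$, we write $\mu\preceq\nu$ if there are fluxes $F_{k,l}\ge0$ such that
\begin{equation}\label{eq:blend}
\sum_l F_{k,l}\le w_k,\qquad \sum_k F_{k,l}=v_l,\qquad \sum_k F_{k,l}\,\xi_k\le v_lx_l\qquad\text{for all }k,l.
\end{equation}
These are the usual water balances and inlet constraints. We call $F$ a \emph{blending}, and we say that it is \emph{exact} if the last inequalities are equalities. The unused part of $\nu$ is discharged.

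The inlets and outlets of $P_i$ form the bundles $A_i=\sum T\delta_a$ and $B_i=\sum T\delta_b$, summed over its units. The \emph{centralized minimum} and the \emph{stand-alone consumption} are
\begin{equation}\label{eq:Z}
Z(P)=\min\Big\{z\ge0:\ \sum_iA_i\preceq\sum_iB_i+z\delta_0\Big\},\qquad
S_i=\min\{z\ge0:\ A_i\preceq B_i+z\delta_0\}.
\end{equation}
Thus $Z(P)$ is what a designer would achieve with full information and no incentive constraints. Every connection is allowed, including the loop from a unit to itself. For a single process, this loop gives $S_i=M/b$, which is the stand-alone consumption of \cite{ACS}.

\subsection{Enterprises' problem}

A \emph{contract} is a pair of bundles $(\mu_i,\nu_i)$: enterprise $i$ receives the imports $\mu_i$ and must deliver the exports $\nu_i$. The enterprise keeps control of its inputs. It decides which water enters each of its units, and any imported water that it refuses is discharged on its account. It \emph{honors} the contract with freshwater intake $z_i\ge0$ if
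\begin{equation}\label{eq:honor}
A_i+\nu_i\preceq B_i+\mu_i+z_i\delta_0 .
\end{equation}
Its discharge is then $d_i=z_i+|\mu_i|-|\nu_i|$.

Let $c$, $\beta$ and $\gamma$ be the unit costs of freshwater, discharge and pumping, with $c,\beta>\gamma\ge0$. An active enterprise of \cite{ACS} with flux $T$ pays $cz_i+\gamma(T-z_i)+\gamma(T-d_i)+\beta d_i$ per hour. We use this expression for every plant:
\begin{equation}\label{eq:cost}
\Cost_i=2\gamma|A_i|+(c-\gamma)z_i+(\beta-\gamma)d_i .
\end{equation}
The first term is a constant of the true plant, to which a fixed cost of running its regeneration units may be added. We call the other two terms the \emph{variable cost}, and we put $\kappa=c+\beta-2\gamma$. The stand-alone variable cost is $\kappa S_i$.

The problem of enterprise $i$ is to minimize \eqref{eq:cost} subject to \eqref{eq:honor}. It is solved by the least feasible intake, which we denote by $y(P_i;\mu_i,\nu_i)$. Once the contracts are fixed, these problems are independent. Hence all equilibria of the followers have the same intakes, and the optimistic and pessimistic versions of the SLMF game coincide.

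\subsection{Designer's problem}

A \emph{design} for a park $P$ is a family $(\mu_i,\nu_i,z_i)_{i\in I}$ with the following properties.
\begin{itemize}
\item[(D1)] The designer only blends and redistributes: $\sum_i\mu_i\preceq\sum_i\nu_i$ and $\sum_i|\mu_i|=\sum_i|\nu_i|$.
\item[(D2)] Each $P_i$ honors its contract with intake $z_i$, through a blending in which all this freshwater goes to the inlets $A_i$.
\end{itemize}
The design is \emph{optimal} if $\sum_iz_i=Z(P)$, and \emph{individually rational} if no enterprise pays more than it does alone. It is \emph{balanced} if $|\mu_i|=|\nu_i|$ for all $i$, that is, $d_i=z_i$. A balanced design has no transfers, in cash or in kind: each enterprise pays for the freshwater fed to its own units and for discharging the same volume. Its variable cost is $\kappa z_i$.

A \emph{rule} assigns a design to every reported park. It is optimal, individually rational or balanced if all its designs are. Let $\Cost_i(P_i\mid P')$ be the least cost at which the true plant $P_i$ honors the contract that $i$ receives when $P'$ is reported. The rule is \emph{collusion-proof} if
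\begin{equation}\label{eq:CP}
\sum_{i\in J}\Cost_i(P_i\mid P')\ \ge\ \sum_{i\in J}\Cost_i(P_i\mid P)
\end{equation}
for all $J\subset I$ and all parks $P,P'$ that agree outside $J$. It is \emph{truthful} if this holds when $|J|=1$. Reports are unrestricted, and an enterprise that has lied may use any blending in \eqref{eq:honor}, including the dilution of its exports with freshwater. Since \eqref{eq:CP} compares total costs, it covers coalitions whose members compensate each other with money.

The problem of the designer is to find an optimal, individually rational and collusion-proof rule.

\subsection{Relation with the control-input model}

Besides private data and general plants, the model differs from that of \cite{ACS} in three ways.
\begin{enumerate}
\item Recycling is allowed, and it is charged the same pumping cost as an exchange. This removes the discontinuity between active and stand-alone operation.
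\item Contracts are binding, and exchanged streams are counted at their contractual concentrations. Enterprises exchange water only through the designer. The rules of Theorems~\ref{thm:main} and~\ref{thm:twosided} use exact blendings, so their contracts state the true concentrations and can be enforced by metering.
\item The contracts decide who pays for the discharge. In \cite{ACS}, it is paid by the last user of the water.
\end{enumerate}
The third point is needed even when the data are public. Consider two enterprises with processes $(1,0,1)$ and $(1,1,1+\varepsilon)$. Then $Z=1$, and the only optimal operation sends the whole effluent of the first to the second. If the last user paid for the discharge, its variable cost would be $\beta-\gamma$, against $\kappa\varepsilon/(1+\varepsilon)$ alone. For small $\varepsilon$, it would leave the park.

\section{Reduction to a clearing concentration}\label{sec:clearing}

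We first describe plants and contracts by functions of one variable. Then we construct contracts that deliver no water cleaner than a given level and lose nothing above that level. The main results follow from these two properties.

\subsection{Characterization of feasible exchanges}

For $p>0$, let $\varphi_p(x)=(1-x/p)_+$. The first lemma is classical (see \cite{Strassen,WS}), and we prove the form that we need.

\begin{lemma}[Blending lemma]\label{lem:blend}
For any $q$, we have $\mu\preceq\nu$ if and only if $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for every convex nonincreasing function $\varphi:\R_+^q\to\R_+$. For $q=1$, it is enough to test the functions $\varphi_p$, $p>0$.
\end{lemma}

\begin{proof}
If \eqref{eq:blend} holds, monotonicity and convexity give $v_l\varphi(x_l)\le\sum_kF_{k,l}\varphi(\xi_k)$. We sum over $l$ and use $\varphi\ge0$.

If \eqref{eq:blend} has no solution, Farkas' lemma provides $s_k\ge0$, $t_l\in\R$ and $\lambda_l\in\R_+^q$ such that
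\[
s_k\ge t_l-\lambda_l\cdot(\xi_k-x_l)\quad\text{for all }k,l,\qquad\sum_lv_lt_l>\sum_kw_ks_k .
\]
The function $\varphi(x)=\max\{0,\max_l[t_l-\lambda_l\cdot(x-x_l)]\}$ is convex, nonincreasing and nonnegative. It satisfies $\varphi(x_l)\ge t_l$ and $\varphi(\xi_k)\le s_k$, so $\int\varphi\,d\mu>\int\varphi\,d\nu$. When $q=1$, this piecewise affine function is a nonnegative combination of functions $\varphi_p$ and of the constant $1=\lim_{p\to\infty}\varphi_p$. Thus some $\varphi_p$ violates the inequality as well.
\end{proof}

In particular, relations $\preceq$ can be added, and a bundle that appears on both sides can be cancelled. This allows us to pass from contracts to operations of the whole park.

\begin{lemma}[Composition lemma]\label{lem:comp}
The following statements hold for any $q$.
\begin{itemize}
\item[(a)] If the contracts satisfy (D1), then $\sum_iy(P_i;\mu_i,\nu_i)\ge Z(P)$ for every park $P$. Consequently, in an optimal design for $P$, we have $y(P_i;\mu_i,\nu_i)=z_i$ for all $i$.
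\item[(b)] Given a design for $P$, all inlets can be fed simultaneously from $\sum_jB_j$ and freshwater, with a total of $z_i$ freshwater going to the inlets of each enterprise $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), add the relations \eqref{eq:honor} with the least intakes to the relation in (D1), and cancel the contracts. In an optimal design we also have $y(P_i;\mu_i,\nu_i)\le z_i$ and $\sum_iz_i=Z(P)$, which forces equality for each $i$.

For (b), take the blendings of (D2) and remove the freshwater from the feed of each inlet. What remains of the feeds of enterprise $i$ is a bundle $R_i$ with $R_i+\nu_i\preceq B_i+\mu_i$. Adding and cancelling as before gives $\sum_iR_i\preceq\sum_iB_i$. It remains to put the freshwater back.
\end{proof}

We now associate with each plant and each contract the functions
\begin{equation}\label{eq:curves}
g_i(p)=\int\varphi_p\,d(A_i-B_i),\qquad h_i(p)=\int\varphi_p\,d(\mu_i-\nu_i),\qquad p>0 .
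\end{equation}
The function $m_i(p)=p\,g_i(p)=\sum T[(p-a)_+-(p-b)_+]$ is continuous, piecewise affine and constant for large $p$. Since outlet concentrations are positive, $g_i$ is a nonnegative constant near $0$. For large $p$, it tends monotonically to $0$. Hence $g_i$ attains its maximum, and so does $G=\sum_ig_i$. Lemma~\ref{lem:blend} gives
\begin{equation}\label{eq:formulas}
S_i=\max_{p>0}g_i(p),\qquad Z(P)=\max_{p>0}G(p),\qquad y(P_i;\mu_i,\nu_i)=\sup_{p>0}\big(g_i(p)-h_i(p)\big)_+ .
\end{equation}
We fix a maximizer $p^*$ of $G$, called the \emph{pinch}, and we write $Z=Z(P)$.

\subsection{Construction of the clearing rule}

Define the continuous nondecreasing functions
\[
\hat g_i(t)=\max_{0<p\le t}g_i(p).
\]
For small $t$ we have $\sum_i\hat g_i(t)=G(t)\le Z$, while $\sum_i\hat g_i(p^*)\ge Z$. Therefore there is $\tau\in(0,p^*]$ with
\begin{equation}\label{eq:tau}
\sum_{i\in I}\hat g_i(\tau)=Z .
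\end{equation}
We call $\tau$ a \emph{clearing concentration}, and the numbers $\hat g_i(\tau)$ the \emph{clearing intakes}. By monotonicity, these intakes do not depend on the solution of \eqref{eq:tau} that is chosen.

The next lemma builds the contract of one enterprise.

\begin{lemma}[Contract lemma]\label{lem:contract}
Let $P_i$ be a plant, let $\tau>0$, and put $z_i=\hat g_i(\tau)$. There is a contract $(\mu_i^\circ,\nu_i)$ such that:
\begin{itemize}
\item[(i)] $P_i$ honors it with intake $z_i$ and no discharge, through an exact blending in which all the freshwater goes to $A_i$;
\item[(ii)] all streams of $\mu_i^\circ$ have concentration at least $\tau$;
\item[(iii)] $\int\varphi_p\,d(\mu_i^\circ-\nu_i)=g_i(p)-z_i$ for all $p\ge\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Split $A_i=A^-+A^+$ and $B_i=B^-+B^+$ into their parts on $[0,\tau)$ and $[\tau,\infty)$. We claim that
\[
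A^-\preceq B^-+|A^-|\,\delta_\tau+z_i\delta_0 .
\]
By Lemma~\ref{lem:blend}, we must check that
\[
\int(p-x)_+\,d(A^--B^-)-|A^-|(p-\tau)_+-z_ip\le0\qquad\text{for all }p>0.
\]
For $p\le\tau$, the left-hand side equals $p(g_i(p)-z_i)\le0$. For $p\ge\tau$, it is affine with slope $-|B^-|-z_i\le0$. This proves the claim.

Take such a blending. If an inlet with limit $a<\tau$ is fed at a concentration $x<a$, multiply its feed by $(\tau-a)/(\tau-x)$ and complete it with water at concentration $\tau$. The blending is now exact. It uses a flux $w$ at concentration $\tau$, leaves a part $B^\circ$ of $B^-$ unused, and uses at most $z_i$ freshwater. By Lemma~\ref{lem:blend} with $p\le\tau$, it uses at least $\hat g_i(\tau)=z_i$ freshwater. Put
\[
\mu_i^\circ=A^++w\delta_\tau,\qquad\nu_i=B^++B^\circ .
\]
Then (i) and (ii) hold. The bundles $A^-$ and $(B^--B^\circ)+w\delta_\tau+z_i\delta_0$ have the same flux and the same load. They are supported on $[0,\tau]$, where $\varphi_p$ is affine if $p\ge\tau$. Hence, for such $p$,
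\[
w\varphi_p(\tau)-\int\varphi_p\,dB^\circ=\int\varphi_p\,d(A^--B^-)-z_i .
\]
Adding $\int\varphi_p\,d(A^+-B^+)$ to both sides gives (iii).
\end{proof}

A park may have more regeneration capacity than it needs. There may then be too little contaminant to feed every regeneration unit at its limit. In order to keep all blendings exact, we reduce the duty of these units without changing anything below the pinch.

\begin{lemma}[Regeneration lemma]\label{lem:regen}
The limit $a$ of each regeneration unit can be replaced by a number in $[b,a]$ so that the new functions $\tilde g_i$ agree with $g_i$ on $(0,p^*]$ and, for some $\omega\ge p^*$,
\begin{equation}\label{eq:omega}
\sum_i\tilde g_i(p)\le Z-Z\varphi_p(\omega)\quad\text{for all }p>0,\text{ with equality for large }p.
\end{equation}
\end{lemma}

\begin{proof}
Let $C\ge p^*$ exceed all concentrations in the data. For $u\in[p^*,C]$, replace the limit of each regeneration unit by $\max\{b,\min\{a,u\}\}$, and let $m^u$ be the resulting function $\sum_im_i$. A regeneration unit contributes to $m^u(p)$ the product of $-T$ and the length of $[b,a]\cap[0,\min\{p,u\}]$. Thus each $m_i$ is unchanged on $[0,u]$. Moreover, $m^u$ is nondecreasing on $[u,\infty)$ and constant on $[C,\infty)$.

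The function
\[
\psi(u)=\max_{u\le p\le C}\big(m^u(p)-Zp\big)
\]
is continuous, with $\psi(p^*)\ge0\ge\psi(C)$. Choose $u$ with $\psi(u)=0$, and let $r\ge u$ attain the maximum. Then $m^u(p)\le Zp$ for all $p$, and $m^u(r)=Zr$.

We also have $m^u(p)\le m^u(C)$ for all $p$. For $p\ge r$, this is monotonicity. For $p\le r$, it follows from $m^u(p)\le Zr=m^u(r)$. If $Z>0$, put $\omega=m^u(C)/Z\ge r$. If $Z=0$, then $m^u(C)=0$, and we put $\omega=r$. In both cases $m^u(p)\le Z\min\{p,\omega\}$, with equality for large $p$. Dividing by $p$ gives \eqref{eq:omega}.
\end{proof}

The \emph{clearing rule} treats a reported park as follows.
\begin{enumerate}
\item Compute $Z$, $p^*$ and a solution $\tau\le p^*$ of \eqref{eq:tau}. Put $z_i=\hat g_i(\tau)$.
\item Modify the regeneration units and obtain $\omega$ as in Lemma~\ref{lem:regen}. This does not change $\hat g_i(\tau)$.
\item Apply Lemma~\ref{lem:contract} to the modified plants. Give enterprise $i$ the contract $(\mu_i,\nu_i)$ with $\mu_i=\mu_i^\circ+z_i\delta_\omega$.
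\end{enumerate}
The stream $z_i\delta_\omega$ is the share of enterprise $i$ in the final effluent of the park. It can go directly to the sink node. All choices left open above may be made arbitrarily.

\subsection{Main results}

The incentive argument is the comparison used for the uniform and egalitarian rules \cite{Sprumont,LX}. We isolate it because it will be used three times.

\begin{lemma}[Comparison lemma]\label{lem:compare}
Let $k_1,\dots,k_n$ be real functions on an interval, all nondecreasing or all nonincreasing. Let $t,t'$ be points of this interval, let $J\subset I$, and suppose that $y\in\R^n$ satisfies
\[
y_i\ge k_i(t')\ \ (i\in J),\qquad y_i\le k_i(t')\ \ (i\notin J),\qquad\sum_{i\in I}y_i\ge\sum_{i\in I}k_i(t).
\]
Then $\sum_{i\in J}y_i\ge\sum_{i\in J}k_i(t)$.
\end{lemma}

\begin{proof}
If $k_i(t')\ge k_i(t)$ for all $i$, we use the first hypothesis. Otherwise $k_i(t')\le k_i(t)$ for all $i$. Then $y_i\le k_i(t)$ for $i\notin J$, and we subtract these inequalities from the third hypothesis.
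\end{proof}

\begin{thm}\label{thm:main}
For one contaminant and plants with any number of processes and regeneration units, the clearing rule is optimal, balanced, individually rational and collusion-proof. Moreover, under true reports, every import is delivered at exactly its contractual concentration, every process is fed at exactly its limit, and every regeneration unit is fed at a concentration in $[b,a]$.
\end{thm}

\begin{proof}
We first check that the rule produces a design. A blending that feeds a modified plant also feeds the original one, so Lemma~\ref{lem:contract}(i) gives (D2), with the stream $z_i\delta_\omega$ being discharged. It also gives $|\nu_i|=|\mu_i^\circ|+z_i=|\mu_i|$. Since $\omega\ge\tau$, we have
\begin{equation}\label{eq:h}
h_i(p)\le0\quad(p\le\tau),\qquad h_i(p)=\tilde g_i(p)-z_i+z_i\varphi_p(\omega)\quad(p\ge\tau).
\end{equation}
By \eqref{eq:tau} and \eqref{eq:omega}, $\sum_ih_i(p)\le0$ for all $p$. Lemma~\ref{lem:blend} then gives (D1). The design is balanced, it is optimal by \eqref{eq:tau}, and it is individually rational because $d_i=z_i\le S_i$.

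For large $p$ we have $\sum_ih_i(p)=0$. Thus the imports and the exports have the same total load as well as the same total flux, and every blending in (D1) is exact. Together with Lemma~\ref{lem:contract}(i), this proves the last assertion.

Now let $P$ be the true park, and let the report $P'$ agree with $P$ outside $J$. Let $\tau'$ and $(\mu_i',\nu_i')$ be the clearing concentration and the contracts for $P'$. Put $y_i=y(P_i;\mu_i',\nu_i')$. In what follows, $\hat g_i$ always refers to the true plant.
\begin{itemize}
\item By \eqref{eq:h}, the function $h_i'$ of the new contract is nonpositive on $(0,\tau']$. Hence \eqref{eq:formulas} gives $y_i\ge\hat g_i(\tau')$, whatever $i$ has reported.
\item For $i\notin J$, the report is true, so $y_i\le\hat g_i(\tau')$ by (D2).
\item By Lemma~\ref{lem:comp}(a), $\sum_iy_i\ge Z(P)=\sum_i\hat g_i(\tau)$.
\end{itemize}
Lemma~\ref{lem:compare} yields $\sum_{i\in J}y_i\ge\sum_{i\in J}z_i$. All contracts are balanced, so multiplying by $\kappa$ and adding the fixed costs gives \eqref{eq:CP}.
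\end{proof}

We turn to the converse. The next lemma shows that the enterprises can withdraw from the exchange all water cleaner than $\tau$, merely by overstating their needs, and without raising the minimum of the park.

\begin{lemma}[Overstatement lemma]\label{lem:over}
Let $P$ be a park with clearing concentration $\tau$ and clearing intakes $z_j$. There are plants $P_j^\sharp$, $j\in I$, all of whose outlet concentrations are at least $\tau$, such that
\[
g_j^\sharp\ge g_j,\qquad g_j^\sharp=z_j\ \text{ on }(0,\tau],\qquad\sum_jg_j^\sharp\le Z .
\]
In particular, replacing any set of plants $P_j$ by the plants $P_j^\sharp$ leaves the centralized minimum equal to $Z$.
\end{lemma}

\begin{proof}
Let $L>0$ be a Lipschitz constant for all the functions $m_j$, and define
\[
f_j(p)=\begin{cases}z_jp&\text{if }0\le p\le\tau,\\ \max\{m_j(p),\ z_j\tau-nL(p-\tau)\}&\text{if }p\ge\tau.\end{cases}
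\]
Since $m_j(p)\le z_jp$ on $[0,\tau]$, the function $f_j$ is continuous and $f_j\ge m_j$. It is piecewise affine and constant for large $p$. Hence
\[
f_j(p)=z_jp+\sum_xs_x(p-x)_+,\qquad z_j+\sum_xs_x=0,
\]
where $x$ runs over finitely many points of $[\tau,\infty)$. The bundles $A_j^\sharp=z_j\delta_0+\sum_x(s_x)_+\delta_x$ and $B_j^\sharp=\sum_x(-s_x)_+\delta_x$ have the same flux. Splitting them into pairs of streams of equal flux, we obtain a plant $P_j^\sharp$ with $p\,g_j^\sharp(p)=f_j(p)$.

It remains to prove that $\sum_jf_j(p)\le Zp$. For $p\le\tau$, this is \eqref{eq:tau}. Let $p>\tau$. If $f_j(p)=m_j(p)$ for all $j$, it follows from $G\le Z$. Otherwise, one of the terms equals $z_j\tau-nL(p-\tau)$, and each of the others satisfies $f_k(p)\le z_k\tau+L(p-\tau)$. The sum is then at most $Z\tau\le Zp$. The last assertion follows from \eqref{eq:formulas}.
\end{proof}

\begin{thm}\label{thm:unique}
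For one contaminant, consider an optimal and balanced rule, defined for all reports, including those with regeneration units.
\begin{itemize}
\item[(a)] If the rule is collusion-proof, then it assigns the clearing intakes in every park.
\item[(b)] Suppose only that no enterprise can lower the cost of any enterprise, itself included, by a misreport that does not raise its own cost. Then the rule assigns the clearing intakes in every park with one process per enterprise and no other units.
\end{itemize}
\end{thm}

\begin{proof}
Fix a park $P$, and let $\tau$, $z_j$ and $P_j^\sharp$ be as in Lemma~\ref{lem:over}. We use two facts.
\begin{itemize}
\item[(F1)] In any design for any park, if all outlets of the enterprises other than $i$ have concentration at least $t$, then the intake $x_i$ of $i$ is at least $\hat g_i(t)$. Indeed, Lemma~\ref{lem:comp}(b) gives $A_i\preceq\sum_jB_j+x_i\delta_0$, and we test this relation with $\varphi_p$ for $p\le t$.
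\item[(F2)] For every contract, $y(P_j;\mu,\nu)\le y(P_j^\sharp;\mu,\nu)$. This follows from \eqref{eq:formulas} and $g_j\le g_j^\sharp$.
\end{itemize}

(a) Let $x$ be the intakes assigned at $P$, and fix $i$. Suppose that every $j\in J=I\setminus\{i\}$ reports $P_j^\sharp$, and let $x'$ be the intakes then assigned. By optimality, $\sum_jx_j'=Z$. By (F1), $x_i'\ge z_i$. By (F2), the members of $J$ can honor their contracts with a total intake of at most $\sum_{j\in J}x_j'\le Z-z_i$. Under true reports they need $Z-x_i$, by Lemma~\ref{lem:comp}(a). Since the rule is balanced and collusion-proof, $x_i\ge z_i$. This holds for all $i$, and both vectors sum to $Z$. Hence $x=z$.

(b) Let each $P_i$ be a single process $(T_i,a_i,b_i)$. For $U\subset I$, let $Q^U$ be the park with plants $P_j$ for $j\in U$ and $P_j^\sharp$ for $j\notin U$. The intakes $x^U$ assigned at $Q^U$ sum to $Z$. We prove that $x^U=z$ by induction on $|U|$.

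For $U=\emptyset$, (F1) with $t=\tau$ gives $x_j^\emptyset\ge z_j$ for all $j$, so $x^\emptyset=z$. Let $U\neq\emptyset$, and choose $i\in U$ with the smallest $b_i$. The function $g_i$ is maximal at $b_i$. Thus (F1) gives
\[
x_i^U\ge\hat g_i(\min\{b_i,\tau\})=z_i .
\]
Take $Q^U$ as the true park, and let $i$ report $P_i^\sharp$. By the induction hypothesis, the rule then assigns the intakes $z$. By (F2), enterprise $i$ needs at most $z_i\le x_i^U$, so its cost does not rise. By assumption, no cost falls, and therefore $x_j^U\le z_j$ for all $j$. Since the sums agree, $x^U=z$. The case $U=I$ is the conclusion.
\end{proof}

Part (b) concerns the parks studied in \cite{ACS}. For them, the clearing intakes are already forced by requirements on pairs of enterprises, without any exchange of money.

\subsection{Numerical implementation}

For rational data, the clearing rule can be computed in polynomial time and without integer variables. Let $N$ be the total number of units. Between two consecutive concentrations of the data, each $g_i$ is affine in $1/p$. Thus $Z$ and $p^*$ are found by evaluating $G$ at the positive concentrations of the data. On each such interval, $\hat g_i$ is the maximum of a constant and of $g_i$, so \eqref{eq:tau} is a piecewise affine equation in $1/\tau$ with $O(N)$ pieces. On each such interval, $\psi$ is the maximum of $O(N)$ affine functions of $u$, so a zero of $\psi$ can also be found exactly. Finally, the blendings of Lemma~\ref{lem:contract} and of (D1) are solutions of linear systems of the form \eqref{eq:blend}.

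\section{Gains of the enterprises and several contaminants}\label{sec:gains}

\subsection{Strict gains without payments}

Under the clearing rule, a single process with $b\le\tau$ supplies the others and gains nothing. The contracts of \cite{Salas,ACS} ask for a strict gain. We can provide it by keeping the clearing intakes and dividing the discharge differently. In this subsection, all plants and all reports consist of processes only.

Let $M_i$ be the total load of $P_i$, so that $0\le g_i(p)\le M_i/p$, with equality on the right for large $p$. The functions $\check g_i(s)=\max_{p\ge s}g_i(p)$ are continuous, nonincreasing and tend to $0$. If some plant is nonempty, then $\sum_i\check g_i(p^*)\ge Z>0$, so there is $\sigma\ge p^*$ such that
\begin{equation}\label{eq:sigma}
\sum_{i\in I}\check g_i(\sigma)=Z .
\end{equation}
If all plants are empty, take $\sigma=p^*$. The \emph{two-sided rule} puts
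\[
z_i=\hat g_i(\tau),\qquad d_i=\check g_i(\sigma),\qquad\mu_i=\mu_i^\circ+d_i\,\delta_{M_i/d_i},
\]
where $(\mu_i^\circ,\nu_i)$ is given by Lemma~\ref{lem:contract}. An empty plant receives the empty contract. Each enterprise thus discharges exactly the load $M_i$ that it generates.

\begin{thm}\label{thm:twosided}
For one contaminant, and for plants and reports without regeneration units, the two-sided rule is optimal, individually rational and collusion-proof, and its blendings are exact. If $Z<\sum_iS_i$, then every enterprise consisting of one process with $a>0$ pays strictly less than it does alone.
\end{thm}

\begin{proof}
For a nonempty plant, $0<d_i\le M_i/\sigma$, so the added stream has concentration at least $\sigma\ge\tau$. Hence $h_i\le0$ on $(0,\tau]$, and $h_i=g_i-z_i$ on $[\tau,\sigma]$. For $p\ge\sigma$, we have $g_i(p)\le\min\{d_i,M_i/p\}$, and so
\begin{equation}\label{eq:htail}
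h_i(p)=g_i(p)-z_i+(d_i-M_i/p)_+\le d_i-z_i,
\end{equation}
with equality for large $p$. Also $|\mu_i|-|\nu_i|=d_i-z_i$, and these numbers sum to zero. It follows that $\sum_ih_i\le0$, with equality for large $p$. As in Theorem~\ref{thm:main}, we obtain an optimal design with exact blendings. It is individually rational because $z_i,d_i\le S_i$.

Let a coalition $J$ misreport, and use primes for the resulting design. The argument of Theorem~\ref{thm:main} shows that the true intakes $y_i$ satisfy $\sum_{i\in J}y_i\ge\sum_{i\in J}z_i$. The true discharges are $e_i=y_i+d_i'-z_i'$. By \eqref{eq:formulas} and \eqref{eq:htail}, applied to the new contracts, $e_i\ge\check g_i(\sigma')$ for all $i$. Equality holds for $i\notin J$, since then $y_i=z_i'$. Moreover, $\sum_ie_i=\sum_iy_i\ge Z$. Lemma~\ref{lem:compare} gives $\sum_{i\in J}e_i\ge\sum_{i\in J}d_i$. The coalition lowers neither its intake nor its discharge, and \eqref{eq:CP} follows.

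For a single process with $a>0$, the only maximizer of $g_i$ is $b$. If this enterprise does not gain, then $z_i=d_i=S_i$, so $\sigma\le b\le\tau$. Therefore $\tau=p^*=\sigma$, and
\[
\sum_jg_j(p^*)=\sum_j\hat g_j(p^*)=\sum_j\check g_j(p^*).
\]
It follows that $p^*$ maximizes every $g_j$, which means that $Z=\sum_jS_j$.
\end{proof}

\subsection{Several contaminants}\label{subsec:several}

The restriction to one contaminant in Theorem~\ref{thm:main} cannot be removed.

\begin{prop}\label{prop:two}
With two contaminants and three enterprises, no optimal and balanced rule is truthful, even if every plant and every report is a single process.
\end{prop}

\begin{proof}
For $\theta\in\{2,4\}$, consider the processes
\[
P_1^\theta=\big(1,(1,2),(\theta,4)\big),\qquad P_2=\big(1,(2,1),(4,3)\big),\qquad P_3=\big(1,(0,0),(1,1)\big).
\]
Given a design, take the operation of Lemma~\ref{lem:comp}(b), and let $s_i$ be the flux from the outlet of $3$ to the inlet of $i$. Then $z_3=1$ and $s_1+s_2\le1$. The constraint on the first contaminant at inlet $1$ gives $s_1+\theta(1-s_1-z_1)\le1$. The constraint on the second at inlet $2$ gives $s_2+3(1-s_2-z_2)\le1$. Hence
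\[
z_1\ge(1-1/\theta)(1-s_1),\qquad z_2\ge\tfrac23s_1 .
\]
Both bounds are attained for $s_1\in\{0,1\}$: one enterprise takes the whole effluent of $3$, and the other operates alone. Thus an optimal design has $s_1=0$ and $z_1=1/2$ when $\theta=2$. It has $s_1=1$ and $z_1=0$ when $\theta=4$.

The plant $P_1^2$ has a cleaner outlet than $P_1^4$, so it honors every contract that $P_1^4$ honors, with the same intake. By reporting $P_1^4$, it lowers its intake from $1/2$ to $0$.
\end{proof}

Truthfulness can be recovered if the enterprises share one bill. We may then also allow shared regeneration equipment with arbitrary operating costs. Such equipment is described by a publicly known set $\mathcal R$ of operating modes $(A_0,B_0,k)$, with inlet and outlet bundles of equal flux and a cost $k\ge0$. We assume that $(0,0,0)\in\mathcal R$. The least variable cost of a park is
\[
K(P)=\min\Big\{k+\kappa z:\ (A_0,B_0,k)\in\mathcal R,\ z\ge0,\ A_0+\sum_iA_i\preceq B_0+\sum_iB_i+z\delta_0\Big\}.
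\]
We assume that this minimum is attained for every park. Without shared equipment, $K(P)=\kappa Z(P)$. Put
\[
\rho(P)=\frac{K(P)}{\kappa\sum_iS_i}\in[0,1],
\]
with $\rho(P)=1$ if the denominator vanishes. Under the \emph{proportional rule}, the designer runs a least-cost operation of the reported park and pays its variable cost. Enterprise $i$ receives the contract $(A_i,B_i)$ and is charged $\rho\kappa S_i$, all computed from the reports. It pays for any additional intake and discharge itself. Equal gains for all companies were considered in \cite{Boix}, and the rule is an analogue of the egalitarian rules of \cite{DRF,LX}.

\begin{thm}\label{thm:prop}
For any number of contaminants, with streams counted at their contractual concentrations, the proportional rule exactly covers the cost $K$ and is collusion-proof for the costs including the charges. Under true reports, every enterprise pays the fraction $\rho(P)$ of its stand-alone variable cost. If $\sum_iS_i>0$, no smaller fraction can be promised to all enterprises without a subsidy.
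\end{thm}

\begin{proof}
The charges sum to $K$, which is the least possible total. Thus only \eqref{eq:CP} needs proof. Let $J$ misreport, let primes refer to the reports, and let $x_i=y(P_i;A_i',B_i')$ be the additional intake of $i$. Then
\[
A_i+B_i'\preceq B_i+A_i'+x_i\delta_0 .
\]
Adding these relations to those that define $S_i'$ and $K(P')$, and cancelling, we obtain
\[
S_i\le S_i'+x_i,\qquad K(P)\le K(P')+\kappa\sum_ix_i .
\]
The variable cost of $i$ is $v_i=\kappa(\rho'S_i'+x_i)$. Since $\rho'\le1$ and $x_i\ge0$, we have $v_i\ge\rho'\kappa S_i$, with equality for $i\notin J$. Also $\sum_iv_i\ge K(P)=\sum_i\rho\kappa S_i$. We conclude by Lemma~\ref{lem:compare} with $k_i(t)=t\kappa S_i$.
\end{proof}

With several contaminants, an exact blending need not exist. Theorem~\ref{thm:prop} therefore applies when enterprises can rely only on the quality that their contracts guarantee.

\section{Numerical illustration}\label{sec:num}

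\subsection{Results for the case study}

We take the park of fifteen enterprises of \cite{ACS}, with $c=0.13$, $\beta=0.22$ and $\gamma=0.01$ \$/T. For single processes, the two-sided rule reads
\[
z_i=T_i\Big(1-\frac{a_i}{\min\{\tau,b_i\}}\Big)_+,\qquad d_i=\frac{M_i}{\max\{\sigma,b_i\}},
\]
so these values require no solver. The pinch is $p^*=100$ ppm, and $Z=323.46$ T/h. Equations \eqref{eq:tau} and \eqref{eq:sigma} become, on the intervals $(75,80)$ and $(100,200)$ respectively,
\[
492.39-\frac{13039.29}{\tau}=323.46,\qquad178.44+\frac{26200}{\sigma}=323.46 .
\]
Thus $\tau\approx77.2$ ppm and $\sigma\approx180.7$ ppm. The results are shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|rrr|rrr|r|rr|}
\hline
$i$&$a_i$&$b_i$&$M_i$&$S_i$&$z_i$&$d_i$&$\Cost_i$&Gain (\%)&Gain in \cite{ACS} (\%)\\
\hline
1&30&100&7500&75.00&65.50&41.51&18.72&28.7&16.0\\
2&0&200&6000&30.00&30.00&30.00&10.50&0.0&0.0\\
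3&50&100&5000&50.00&35.22&27.67&12.04&31.2&16.9\\
4&80&800&30000&37.50&0.00&37.50&8.71&33.7&27.0\\
5&400&800&4000&5.00&0.00&5.00&1.25&28.6&0.0\\
6&20&100&2500&25.00&23.15&13.84&6.31&27.9&35.9\\
7&50&100&2200&22.00&15.50&12.18&5.30&31.2&28.6\\
8&80&400&5000&12.50&0.00&12.50&2.94&32.9&9.3\\
9&100&800&30000&37.50&0.00&37.50&8.73&33.5&24.9\\
10&400&1000&4000&4.00&0.00&4.00&0.97&30.5&0.0\\
11&30&60&2000&33.33&33.33&11.07&7.66&34.4&60.0\\
12&25&50&2000&40.00&40.00&11.07&8.72&37.7&42.9\\
13&25&75&5000&66.67&66.67&27.67&15.81&32.2&60.0\\
14&50&800&30000&37.50&14.09&37.50&10.37&21.0&11.6\\
15&100&900&13000&14.44&0.00&14.44&3.36&33.6&26.1\\
\hline
Total&&&&490.44&323.46&323.46&121.38&29.3&28.9\\
\hline
\end{tabular}
\caption{The two-sided rule. Concentrations are in ppm, loads in g/h, fluxes in T/h and costs in \$/h. Gains are measured against the stand-alone cost $(c+\beta)S_i$ of \cite{ACS}, which includes no recycling cost.}\label{tab}
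\end{table}

\subsection{Comparison with the control-input model}

The control-input design for $\alpha=0.95$ uses $332.46$ T/h of freshwater. Twelve enterprises gain, and the smallest of their gains is $9.3\%$. The two-sided rule uses $323.46$ T/h. Fourteen enterprises gain, each by at least $21\%$, and the remaining one accepts only freshwater. Our designer has more freedom, since it may recycle water and attribute the discharge, so the two columns do not solve the same problem. They show that in this park immunity to misreporting is compatible with large and evenly spread gains.

\section{Conclusion and perspectives}\label{sec:concl}

We have studied the design of water exchange networks when the enterprises choose what to report. For one contaminant, under binding contracts and fixed pumping and regeneration costs, the centralized minimum of freshwater is attained by a rule that needs no payments and that no coalition can manipulate. This holds with any number of processes and regeneration units per enterprise. Among optimal balanced rules defined for all reports, immunity to coalitions determines the intake of every enterprise. With two contaminants, optimality and truthfulness require transfers, and proportional sharing of the bill is then sufficient when enterprises rely on contractual concentrations.

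Some questions remain open. The characterization uses reports that contain regeneration units, and we have not proved it for a designer who refuses such reports. Our coalitions exchange information and money, but they do not build pipes of their own. Finally, the proofs do not cover pumping costs that depend on the route, or privately known variable costs of regeneration. It would be interesting to determine how much freshwater a truthful rule must give up in those cases.

\end{document}
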